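\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\sopt}{S^*}
\newcommand{\gs}{\textnormal{\textsc{GreedySwap}}}
\newcommand{\hp}{\textnormal{\textsc{HalvePrice}}}

\title{Constrained Submodular Maximization via a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarpatwar, Schieber and Shachnai proved that greedy local search gives a
$\frac{1-e^{-(k+1)}}{k+1}$-approximation for monotone submodular maximization
under one knapsack and $k$ matroid constraints. We give a short proof of this
theorem, for the same algorithm. One invariant, with no case analysis, handles
every $k\ge 1$ and the polynomial-time implementation together. The proof uses
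only one of the two guessed elements, which lowers the running time from
$\tilde O(n^{k+5})$ to $O(n^{k+4})$. A similar argument shows that local search
with a decreasing price on size attains the ratio $\frac1{k+1}$ for $k\ge2$.
\end{abstract}

\section{Introduction}

Let $f$ be a set function on a ground set $U$ of $n$ elements, and write
$f(x\mid S)=f(S\cup\{x\})-f(S)$ for the marginal value of $x$. The function is
\emph{submodular} if $f(x\mid T)\le f(x\mid S)$ whenever $S\subseteq T$ and
$x\notin T$. It is \emph{monotone} if no marginal value is negative.

In the problem we study, $f$ is non-negative, monotone and submodular. We are
also given $k$ matroids $\mathcal M_j=(U,\mathcal F_j)$, real sizes $c_x\ge0$,
and a bound $B\ge 0$. With $c(S)=\sum_{x\in S}c_x$, the task is to solve
\begin{equation}\label{eq:problem}
\max\Big\{f(S):\ S\in\bigcap_{j=1}^k\mathcal F_j\ \text{ and }\ c(S)\le B\Big\}.
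\end{equation}
The function and the matroids are accessed through oracles, at unit cost per
call. In running times, $k$ is treated as a constant.

Each type of constraint has a classical algorithm. For matroids alone, Fisher,
Nemhauser and Wolsey~\cite{FNW78} obtained the ratio $\frac1{k+1}$. For a
knapsack alone, Sviridenko~\cite{S04}, following Khuller, Moss and
Naor~\cite{KMN99}, obtained $1-1/e$ by guessing three elements and then adding
elements in order of density. Two guesses are now known to be
enough~\cite{FNS20,KSS21}.

For the combined problem, Sarpatwar, Schieber and Shachnai~\cite{SSS} proposed
guessing two elements and then repeatedly making the densest feasible swap.
Their main theorem gives this algorithm the ratio $\frac{1-e^{-2}}2$ for one
matroid, and $\frac{1-e^{-(k+1)}}{k+1}$ in general. Other algorithms have better
ratios. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10} reach $1-1/e-\eps$ for
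$k=1$ by rounding a fractional solution. Badanidiyuru, Karbasi, Kazemi and
Vondr\'ak~\cite{BKKV20} reach $\frac1{k+1+\eps}$ by guessing two elements and
the optimal value, and then minimizing a barrier function. Neither result
implies a bound for greedy swaps, for which we know of no analysis other
than~\cite{SSS}.

\paragraph{Our Contribution:}
Section~\ref{sec:greedy} gives a complete proof of the theorem of~\cite{SSS}.
The original proof separates runs that end in a local optimum from runs that
are blocked by the knapsack. In a blocked run, it appends a rejected swap, cuts
the sizes into unit pieces, applies an inequality of Wolsey, and uses the two
guesses to pay for undoing the rejected swap. It then revisits both cases to
obtain polynomial time, and again to treat $k$ matroids.

We need none of these steps. We compare the current solution with the optimum
minus its largest unguessed element. The point is that this omission is free.
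A guessed element is never swapped out, so it leaves slack in the usual exchange
inequality, and this slack covers the omitted element (Lemma~\ref{lem:gain}).
One induction then shows that, until the desired value is reached, every swap
used in the comparison fits in the knapsack. Hence the algorithm cannot stop
early, and no rejected swap has to be examined.

Several ingredients are known. Setting aside a large element of the optimum is
used for a knapsack alone by Feldman, Nutov and Shoham~\cite[Lemma~5]{FNS20} and
by Kulik, Schwartz and Shachnai~\cite{KSS21}; see also~\cite{YZA20}. Our
invariant is the logarithmic cost bound familiar from greedy
covering~\cite{W82}. Charging removed elements to their marginal values is
standard in local search~\cite{FNW78,LMNS10}, and is also done in~\cite{SSS}.

Section~\ref{sec:price}, which is not needed for the main theorem, applies the
same lemma to a different rule for choosing moves and obtains a better ratio.
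Table~\ref{tab:results} lists the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Approximation ratio}&\textbf{Guessed elements}&\textbf{Running time}&
\textbf{Source}\\ \hline
$(1-e^{-(k+1)})/(k+1)$&2&$\tilde O(n^{k+5})$&\cite{SSS}\\ \hline
$(1-e^{-(k+1)})/(k+1)$&1&$O(n^{k+4})$&Section~\ref{sec:greedy}\\ \hline
$1/(k+1+\eps)$&2&$\tilde O(n^3r^2)$&\cite{BKKV20}\\ \hline
$1/(k+1)$ if $k\ge2$; \ $1/2-\eps$ if $k=1$&1&$O(n^{k+4})$&
Section~\ref{sec:price}\\ \hline
\end{tabular}
\caption{Local search algorithms for~\eqref{eq:problem}. Here $\eps>0$ is fixed,
and $r$ is the largest cardinality of a feasible set. The algorithm
of~\cite{BKKV20} also handles up to $k$ knapsacks.}
\label{tab:results}
\end{table}

\section{A Knapsack and $k$ Matroid Constraints}\label{sec:greedy}

Put $q=k+1$. A set is \emph{independent} if it belongs to every $\mathcal F_j$,
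and \emph{feasible} if in addition its size is at most $B$. Fix an optimal
solution $\sopt$. A \emph{good guess} is a set $Y\subseteq\sopt$ such that
$f(\{x\})\le f(Y)$ for all $x\in\sopt$. Any subset of $\sopt$ that contains an
element $u_1$ maximizing $f(\{u\})$ over $u\in\sopt$ is a good guess.

Given a guess $Y$ and an independent set $S\supseteq Y$, a \emph{swap} is a pair
$(x,R)$ with $x\notin S$, $R\subseteq S\setminus Y$ and $|R|\le k$, such that
$S'=(S\setminus R)\cup\{x\}$ is independent. Its \emph{gain} is
$\Delta(x,R)=f(S')-f(S)$. The swap is \emph{feasible} if $c(S')\le B$.

\subsection{The Algorithm}

Algorithm~\ref{alg:greedy} takes a feasible set $Y$ and a threshold
$\delta\ge0$. Ties are broken arbitrarily. The current set is always feasible
and its value strictly increases, so the algorithm terminates.

\begin{algorithm}[ht]
\caption{$\gs(Y,\delta)$}\label{alg:greedy}
\begin{algorithmic}[1]
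\State $S\gets Y$
\While{some feasible swap has gain greater than $\delta$}
  \State Among these swaps, choose $(x,R)$ minimizing $c_x/\Delta(x,R)$
  \State $S\gets(S\setminus R)\cup\{x\}$
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

Minimizing $c_x/\Delta$ is the same as maximizing the density $\Delta/c_x$.
Thus the algorithms 1-\textsc{MatKnap} and $k$-\textsc{MatKnap} of~\cite{SSS}
are exactly $\gs(Y,0)$, where $Y$ consists of $u_1$ and a second element of
$\sopt$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $k\ge1$, let $Y$ be a good guess, and let
$0\le\delta\le e^{-(k+1)}f(Y)/n$. Then $\gs(Y,\delta)$ returns a feasible set of
value at least $\frac{1-e^{-(k+1)}}{k+1}f(\sopt)$.
\end{theorem}

We may assume that $Y\ne\sopt$. Let $z$ be an element of largest size in
$\sopt\setminus Y$, and put
\[
P=\sopt\setminus\{z\},\qquad C=c(P\setminus Y).
\]
Since $f(z\mid P)\le f(\{z\})\le f(Y)$, we have $f(P)\ge f(\sopt)-f(Y)$.

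The first lemma is a standard form of Brualdi's exchange property~\cite{B69}.
We derive it from Hall's marriage theorem.

\begin{lemma}\label{lem:exchange}
Let $S$ and $P$ be independent in a matroid, and let $X$ be the set of
$x\in P\setminus S$ for which $S\cup\{x\}$ is dependent. There are distinct
elements $y_x\in S\setminus P$, for $x\in X$, such that each
$(S\setminus\{y_x\})\cup\{x\}$ is independent.
\end{lemma}

\begin{proof}
Let $N(x)$ be the part of the unique circuit of $S\cup\{x\}$ that lies outside
$P$. Any element of $N(x)$ can serve as $y_x$. For $A\subseteq X$, let
$N(A)=\bigcup_{x\in A}N(x)$. The independent set $A\cup(S\cap P)$ is spanned by
$N(A)\cup(S\cap P)$, so $|A|\le|N(A)|$. By Hall's theorem, the sets $N(x)$ have
distinct representatives.
\end{proof}

\begin{lemma}\label{lem:gain}
For every independent $S\supseteq Y$ there are swaps $(x,R_x)$, one for each
$x\in P\setminus S$, whose gains sum to at least $f(\sopt)-qf(S)$.
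\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exchange} in each matroid, and let $R_x$ collect the at
most $k$ elements assigned to $x$. Since $Y\subseteq P$, each $(x,R_x)$ is a
swap. No element lies in more than $k$ of the sets $R_x$.

Order $S$ with $Y$ first. For $y\in S\setminus Y$, let $w(y)\ge0$ be the
marginal value of $y$ with respect to its predecessors. These weights sum to
$f(S)-f(Y)$. Now delete the elements of $R_x$ from $S\cup\{x\}$, last to first.
Each $y$ is deleted while all its predecessors are present, so by submodularity
the value drops by at most $w(y)$. Hence
$\Delta(x,R_x)\ge f(x\mid S)-\sum_{y\in R_x}w(y)$. Submodularity and
monotonicity also give $\sum_{x\in P\setminus S}f(x\mid S)\ge f(P)-f(S)$.
Therefore
\begin{equation}\label{eq:gain}
\sum_{x\in P\setminus S}\Delta(x,R_x)
\ \ge\ f(P)-f(S)-k\big(f(S)-f(Y)\big)
\ \ge\ f(\sopt)+(k-1)f(Y)-qf(S).
\end{equation}
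The lemma follows, as $k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D(S)=f(\sopt)-qf(S)-n\delta$. It suffices to show that the output $S$
satisfies $D(S)\le e^{-q}D(Y)$, since then
\[
f(\sopt)-qf(S)=D(S)+n\delta\le e^{-q}\big(D(Y)+f(Y)\big)\le e^{-q}f(\sopt).
\]
Suppose that it does not. As $D$ decreases along the run, every set $S$ in the
run has $D(S)>e^{-q}D(Y)$. Taking $S=Y$ shows that $D(Y)>0$, so $D$ is positive
throughout. Consider the invariant
\begin{equation}\label{eq:invariant}
c(S\setminus Y)\le\frac Cq\,\ln\frac{D(Y)}{D(S)},
\end{equation}
which holds for $S=Y$. We show that whenever it holds, the algorithm makes
another swap and preserves it. This contradicts termination.

The logarithm in~\eqref{eq:invariant} is less than $q$, so $c(S)\le c(P)$. All
the swaps of Lemma~\ref{lem:gain} are then feasible, because
$c(S)+c_x\le c(P)+c_z\le B$. Discard those with gain at most $\delta$. The rest
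have total gain at least $D(S)>0$, and they insert elements of total size at
most $C$. So one of them has $c_x/\Delta(x,R_x)\le C/D(S)$. The algorithm
therefore makes a swap whose ratio is at most $C/D(S)$, and the new set $S'$
satisfies
\[
c(S')-c(S)\ \le\ C\,\frac{f(S')-f(S)}{D(S)}
\ =\ \frac Cq\Big(1-\frac{D(S')}{D(S)}\Big)
\ \le\ \frac Cq\,\ln\frac{D(S)}{D(S')}.
\]
The last step uses $1-t\le-\ln t$. Adding this to~\eqref{eq:invariant} gives the
invariant for $S'$.
\end{proof}

\subsection{Running Time Analysis}\label{sec:time}

Theorem~\ref{thm:main} already allows a positive threshold, so it remains only
to count swaps.

\begin{theorem}\label{thm:time}
Greedy swaps achieve the ratio $\frac{1-e^{-(k+1)}}{k+1}$ in $O(n^{k+4})$ time.
In particular, for one matroid they achieve $\frac{1-e^{-2}}2$ in $O(n^5)$ time.
\end{theorem}

\begin{proof}
If no singleton is feasible, return $\emptyset$. Otherwise we may take
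$\sopt\neq\emptyset$. For each feasible singleton $Y$, restrict the ground set
to the elements $x$ with $f(\{x\})\le f(Y)$, and run $\gs(Y,\delta)$ with
$\delta=3^{-q}f(Y)/n$. Return the best result. For $Y=\{u_1\}$ the restriction
keeps all of $\sopt$, so Theorem~\ref{thm:main} gives the ratio.

In each run, $f(S)\le\sum_{x\in S}f(\{x\})\le nf(Y)$, so there are at most
$3^qn^2$ swaps (and none if $f(Y)=0$). Each swap is found by scanning
$O(n^{k+1})$ candidates, and there are at most $n$ runs.
\end{proof}

\section{A Priced Knapsack Constraint}\label{sec:price}

The greedy rule ignores the space that a swap frees. Taking this space into
account removes the term $e^{-(k+1)}$ and makes the invariant linear. The
invariant below is a Lagrangian counterpart of the barrier function
of~\cite{BKKV20}, from which we also take the device of counting each element
exactly $k$ times. Halving the price takes the place of guessing the optimal
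value.

\subsection{The Algorithm}

A \emph{move} is a swap, or the deletion of one element of $S\setminus Y$. We
run Algorithm~\ref{alg:price} for every feasible singleton $Y$, on the
restricted ground set of Section~\ref{sec:time}, and keep the best result. Let
$B'=B-c(Y)$. We may assume that $B'>0$: if $B'=0$, raising $B$ by less than
every positive size creates no new feasible superset of $Y$.

\begin{algorithm}[ht]
\caption{$\hp(Y,\eps)$}\label{alg:price}
\begin{algorithmic}[1]
\State $S\gets Y$, \ $\lambda\gets 2nf(Y)/B'$, \ $\delta\gets\eps f(Y)/n$
\While{$\lambda B'>\eps f(Y)$}
  \State As long as some feasible move increases $f(S)-\lambda c(S)$ by more
  than $\delta$, make it
  \State $\lambda\gets\lambda/2$
\EndWhile
\State \Return the set of largest $f$-value among those visited
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:price}
For $0<\eps\le\frac16$, this algorithm takes $O(n^{k+4}/\eps)$ time. Its
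approximation ratio is at least $\frac1{k+1}$ for $k\ge2$, and at least
$\frac12-2\eps$ for $k=1$.
\end{theorem}

\begin{proof}
In each run, $f(S)-\lambda c(S\setminus Y)$ starts at $f(Y)$, never decreases,
and never exceeds $nf(Y)$. Each move raises it by more than $\delta$. So a run
has at most $n^2/\eps$ moves, besides $O(\log(n/\eps))$ halvings. This gives the
time bound.

For the ratio, take $Y=\{u_1\}$. We may again assume $Y\ne\sopt$ and define $z$
and $P$ as before. Let $m$ be the largest size in $P\setminus Y$ (zero if this
set is empty), and let $L=B-m$. Since $m\le c_z$ and $m+c_z\le B'$, we have
$c(P)\le L$ and $L-c(Y)\ge B'/2$. Put
\[
\tau=\frac{f(\sopt)+(k-1)f(Y)}q-\eps f(Y).
\]
Both ratios follow if some visited set has value at least $\tau-\eps f(Y)$,
because $f(Y)\le f(\sopt)$, and $\frac{k-1}q\ge\frac13\ge2\eps$ when $k\ge2$. We
may thus assume that all visited sets have value less than $\tau$. We claim
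that, throughout the run,
\begin{equation}\label{eq:linear}
f(S)+\lambda\big(L-c(S)\big)\ge\tau .
\end{equation}
This suffices, since $\lambda(L-c(S))\le\lambda B'\le\eps f(Y)$ at termination.

Initially $\lambda(L-c(Y))\ge nf(Y)\ge f(\sopt)\ge\tau$, and moves only increase
the left side of~\eqref{eq:linear}. It remains to consider the moment before a
halving. From~\eqref{eq:linear} and $f(S)<\tau$ we get $c(S)<L$, so the swaps
constructed in Lemma~\ref{lem:gain} are feasible. Extend this list of swaps by
deletions, with repetition, until each $y\in S\setminus Y$ is removed by exactly
$k$ of the listed moves. The list has at most $qn$ moves.

Deleting $y$ from $S$ loses at most $w(y)$, and~\eqref{eq:gain} already charges
each weight $k$ times. Hence the lower bound in~\eqref{eq:gain} holds for the
total gain of the extended list. The changes in size sum to
\[
c(P\setminus S)-k\,c(S\setminus Y)\le c(P\setminus Y)-c(S\setminus Y)\le L-c(S).
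\]
No listed move increases $f-\lambda c$ by more than $\delta$, so
\[
f(\sopt)+(k-1)f(Y)-qf(S)-\lambda\big(L-c(S)\big)\le qn\delta=q\eps f(Y).
\]
Dividing by $q$ gives $f(S)+\frac\lambda q(L-c(S))\ge\tau$. As $q\ge2$ and
$c(S)<L$, inequality~\eqref{eq:linear} still holds after $\lambda$ is halved.
\end{proof}

\end{document}
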